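# Multidimensional Paths, Steiner Trees and Arborescences in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Each edge of an n-node graph carries d non-negative costs. We look for a path, an undirected Steiner tree or a spanning arborescence whose total cost vector has minimum p-norm. For every rational p ≥ 1 and for p = ∞, we give deterministic polynomial-time algorithms with approximation ratio O(q (log min{n,d})^(1−1/q)), where q = min{p, ⌈ln d⌉}. The same ratio holds for the common bases of two matroids of rank n. For every fixed 1 < p < ∞, we show that the exponent 1 − 1/p cannot be lowered unless NP has subexponential-time algorithms. This lower bound is new for p < 2.

**1998 ACM Subject Classification** F.2.2, G.2.2

**Keywords and phrases** vector costs, matroid intersection, shortest paths, Steiner trees, arborescences

## 1 Introduction

Suppose that a network has to be built and that d people assess the cost of every link differently. Each solution then has d total costs, and their p-norm interpolates between the sum of the assessments and the worst one.

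Bilò, Caragiannis, Fanelli, Flammini and Monaco [4] call this problem *minimum multidimensional resource selection* (MMRS). Let q = min{p, ⌈ln d⌉}. They prove a ratio of O(q) for the bases of one matroid. They also state ratios of O(q) for paths and Steiner trees, and O(q log n) for arborescences. These three statements depend on a Dijkstra-like routine, whose ratio was later shown to be Ω(n^(1−1/p)) [10].

We assume throughout that n, d ≥ 2, that costs are non-negative rationals, and that p is rational or infinite. Define

α(n,d,p) = q · (log min{n,d})^(1−1/q).

We obtain deterministic polynomial-time O(α(n,d,p))-approximations for the following problems.

- **MMRS on two matroids.** The solutions are the common bases of two matroids of rank n, given by independence oracles. Bipartite perfect matchings are an example.
- **Shortest multidimensional path (SMP)**, in directed or undirected graphs.
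- **Minimum multidimensional Steiner tree (MMST)**, in undirected graphs.
- **Minimum multidimensional arborescence (MMA).** Our ratio is smaller than the one stated in [4] by a factor Ω((log n)^(1/q)), and it is bounded independently of n.

For fixed 1 < p < ∞, we prove a lower bound that matches α up to a doubly logarithmic factor, assuming that NP has no subexponential-time algorithms. We do not improve the bound for a single matroid, and our running times are polynomials of large degree.

All four algorithms are local searches. Their common part is a routine that finds an improving path while keeping only polynomially many partial paths.

**Related work.** According to [6], the best polynomial-time ratio for SMP with p = ∞ is O(√(n log d / log log d)) [8]. Adding up the d costs gives O(d^(1−1/p)) for all four problems. The published polylogarithmic ratios for SMP in general graphs need quasi-polynomial time:

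| Norm | Ratio in quasi-polynomial time |
|---|---|
| p = ∞ | O(log n log d) [9] |
| integer p ≥ 2 | O(p (log n / log log n)^(1−1/p)) [10] |
| real p ≥ 2 | O(p (log n)^(1−1/p)) [6] |
| 1 < p < 2 | O((log n)^(1/p)) [6] |

Our polynomial-time ratio is at least as good as the first and third, and it has a smaller exponent than the fourth. When d is large, the second is better than ours by a doubly logarithmic factor. For group Steiner trees with k groups, [10] gives O(p (log n)^(2−1/p) log k) in quasi-polynomial time.

Carlson, Makarychev and Mosenzon prove hardness Ω(p (log n/(log log n)²)^(1−1/p)) for SMP with fixed p ≥ 2 [5, 6]. For p = ∞ they prove Ω(log² n/(log log n)⁴) [5]. Our lower bound uses their tensor construction. What we add is an entropy analysis that also covers p < 2.

Several other ideas are borrowed. The potential ‖·‖_q^q comes from online load balancing [2] and is used in [4], as is the pairing of paths in Section 6. Paying for the interaction between subpaths once per length scale comes from the recursive greedy algorithm for submodular orienteering [7] (see [13] for recent work on that problem). Our size test is a form of region growing [3].

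**Roadmap.** Section 2 collects the tools. Section 3 contains the search routine and a general approximation theorem, which Sections 4–7 apply. Section 8 proves the lower bound.

## 2 Mathematical Background

Vectors lie in ℝ^d₊. They are compared and raised to powers entrywise, with 0⁰ = 1. The all-ones vector is **1**. Define

Φ(y) = Σ_j y_j^q and Δ_y(c) = Φ(y + c) − Φ(y).

**Lemma 1.** Let y, c ≥ 0 and 0 ≤ r ≤ y.

- (a) Δ_y(c) is non-decreasing in y.
- (b) ⟨y^(q−1), c⟩ ≤ Δ_y(c) ≤ q⟨(y + c)^(q−1), c⟩.
- (c) Φ(y − r + c) ≤ Φ(y) − ⟨y^(q−1), r⟩ + Δ_y(c).

*Proof.* Parts (a) and (b) follow from the convexity of t^q. For (c), add the inequalities Φ(y − r) ≤ ⟨y^(q−1), y − r⟩ and Δ_{y−r}(c) ≤ Δ_y(c). ∎

The next lemma bounds marginal costs by linear weights that change slowly with the load. It is the source of the exponent 1 − 1/q.

**Lemma 2.** Fix h ≥ 1 and a positive vector o, and define

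w(y)_j = 3q · max{y_j, 3qh·o_j}^(q−1). (1)

Then w(y) ≥ 2q(y + o)^(q−1). Moreover, if y ≤ y′ and 0 ≤ c ≤ o, then

0 ≤ ⟨w(y′) − w(y), c⟩ ≤ (Φ(y′) − Φ(y))/h.

*Proof.* We have y_j + o_j ≤ (1 + 1/(3q)) max{y_j, 3qh·o_j}, and (1 + 1/(3q))^(q−1) ≤ e^(1/3) < 3/2. This gives the first claim.

As a function of t = y_j, the term c_j w(y)_j is constant for t ≤ 3qh·o_j. For larger t, its derivative is 3q(q−1)c_j t^(q−2), which lies between 0 and q t^(q−1)/h. Integrate and sum over j. ∎

We use two classical facts about matroids [12, Chapters 39 and 41]. Write S − e + f for (S ∖ {e}) ∪ {f}.

**Proposition 3 (Brualdi).** For any two bases S and S\* of a matroid, there is a bijection μ: S\* → S such that S − μ(f) + f is a basis for every f ∈ S\*.

**Proposition 4 (Edmonds).** The intersection of the base polytopes of two matroids is the convex hull of their common bases. A common basis of minimum weight can be found in polynomial time.

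## 3 Problem Statement and the Exchange Property

An instance of MMRS consists of a set R of resources, a cost vector c_e ∈ ℝ^d₊ for each e ∈ R, a non-empty family of feasible subsets of R, and the value p. The *load* of a set or multiset S of resources is ℓ(S) = Σ_{e∈S} c_e. The goal is a feasible S minimizing ‖ℓ(S)‖_p.

We represent the possible changes to a solution of load x by paths.

**Definition 5.** An *x-network of size N* ≥ 2 is an acyclic directed multigraph with at most N nodes, two of which are s and t. Each arc a has an *added* vector c_a ≥ 0 and a *removed* vector 0 ≤ r_a ≤ x. Its *reward* is b_a = ⟨x^(q−1), r_a⟩. For a path P, we write c(P), r(P) and b(P) for the sums over its arcs, and we set

gain(P) = b(P) − Δ_x(c(P)).

**Definition 6.** Let β ≥ 1, and let N be polynomial in the input size. A class of instances has the *β-exchange property with size N* if every instance has a family of *configurations* for which the following tasks take polynomial time. Configurations are multisets of resources with descriptions of polynomial size.

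- **(E1)** Find a configuration S₀ with ‖ℓ(S₀)‖₁ ≤ 2‖ℓ(S\*)‖₁ for all feasible S\*. Given any configuration, find a feasible solution contained in it.
- **(E2)** Given a configuration of load x ≠ 0, build an x-network of size N with the following property. For every feasible S\*, there is a family of at most N (s,t)-paths P_i with c(P_i) ≤ ℓ(S\*), Σ_i c(P_i) ≤ βℓ(S\*) and Σ_i r(P_i) ≥ x.
- **(E3)** Given an (s,t)-path W of this network with gain(W) ≥ Φ(x)/(4N), find a configuration S′ with Φ(ℓ(S′)) ≤ Φ(x) − gain(W)/N.

For an x-network of size N with x ≠ 0, set

φ = Φ(x), θ = ‖x‖_∞/(2d²), κ = ⌈log₂ min{N, 8d³}⌉, h = 3κ.

Our main lemma finds an improving path whenever some path is improving with respect to the linear weights (1).

**Lemma 7.** There is a deterministic polynomial-time algorithm that, given such a network, either fails or returns an (s,t)-path of gain at least φ/(4N). It does not fail if there are an (s,t)-path Q and a vector o such that

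o ≥ c(Q), o ≥ θ**1**, ‖c(Q)‖₁ ≤ d‖x‖_∞, (2)

b(Q) − ⟨w(x), c(Q)⟩ ≥ φ/(2N). (3)

The algorithm knows neither Q nor o. We describe it with exact arithmetic and deal with precision at the end of the section. Put L = 2^κ and γ = φ/(4NL), and note that L < 2N.

**Steps.** A path P, possibly empty, is *light* if Σ_{a∈P} ⌈2N‖c_a‖₁/θ⌉ ≤ 2N. A light path has c(P) ≤ θ**1**, and every path with ‖c(P)‖₁ ≤ θ/2 is light.

For a node v and a vector y, the set Steps(v,y) contains the following paths:

- every single arc leaving v;
- for each node v′ that is reachable from v by a light path, one light (v,v′)-path maximizing b(P) − 2q⟨(y + θ**1**)^(q−1), c(P)⟩.

Since the network is acyclic, dynamic programming computes this set in polynomial time.

**Labels.** The algorithm manipulates rooted trees of *labels*. The *root label* has node s, layer 0, load x, budget −Lγ, and price and charge 0. Every other label z has a parent z₀. It stores a *segment* σ(z), which is a non-empty sequence of consecutive steps starting at the node of z₀. It also stores a real *charge* χ(z) and an integer *class* cl(z) ≥ 0. From these data we derive:

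- its *node* v(z), where σ(z) ends;
- its *layer* λ(z), which is λ(z₀) plus the number of steps in σ(z);
- its *load* y(z) = y(z₀) + c(σ(z)) and its *price* π(z) = Φ(y(z)) − Φ(y(z₀));
- its *budget* B(z) = B(z₀) + b(σ(z)) − χ(z);
- its *level* lev(z) = ⌊log₂(number of steps in σ(z))⌋;
- its *rank* rk(z) = lev(z) + cl(z).

The root label has rank ∞. The *path of z* is the concatenation of the segments from the root label down to z. For a tree F, we write |F| for its number of labels and rk(F) for the rank of its top label. The parent of the top label is the *base* of F.

A *cell* is a triple (v, λ, τ), where v is a node, λ ∈ {0, …, L−1}, τ ∈ γℤ and |τ| ≤ Nφ. There are at most U = NL(8N²L + 1) cells. Every non-root label in a tree carries a cell, which is fixed when the label is created. Put K = 4⌈U^(1/κ)⌉.

**The search.** We would like to discard a label when its cell is already taken. This is unsafe, because the label that holds the cell may have a load that makes the rest of Q expensive. By Lemma 2, the damage is at most a 1/h fraction of the price of the part of its path that the discarded label does not share. Algorithm 1 compensates by lowering charges, and the ranks ensure that no charge is lowered too often.

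```
Algorithm 1  Explore(T, X)        T is a tree, X is a set of cells
 1: T′ ← a copy of T;  z ← top of T′;  χ(z) ← χ(z) − π(z)/h
 2: Out ← ∅;  Pending ← the subtrees rooted at the children of z
 3: for each P ∈ Steps(v(z), y(z)) do
 4:     u ← new label with parent z, segment (P), charge 2π(u), class 0
 5:     if v(u) = t and B(u) ≥ 0 then record the path of u
 6:     cell(u) ← (v(u), λ(u), γ⌊B(u)/γ⌋)
 7:     if cell(u) is a cell and is not in X then Place({u})
 8: while Pending ≠ ∅ do
 9:     if z is not the root label and |T′| ≥ K|T| then
10:         cl(z) ← cl(z) + 1;  return Out ∪ {T′}
11:     remove a tree F from Pending
12:     for each F′ ∈ Explore(F, X) do Place(F′)
13: return Out

Place(F):
    add the cells of F to X
    if rk(F) < rk(z) then
        attach F to z in T′ and add F to Pending
    else
        prepend σ(z) to the segment of the top of F
        add χ(z) to the charge of the top of F
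        add F to Out
```

The arguments of Explore are passed by value, and Place acts on the variables of the current call. The trees returned by a call have the same base as its input. The whole algorithm calls Explore on the root label with X = ∅. It then outputs a recorded path, or fails if there is none.

Copying and placing trees preserve the node, layer, load and budget of every label, and line 1 can only raise budgets. Hence **the third entry of a label's cell never exceeds its budget**.

**Lemma 8.** Every call terminates. Every non-root label in a tree has level less than κ and class at most κ. The trees placed by any one call have total size at most L²U.

*Proof.* The code preserves two invariants. Ranks strictly decrease down every tree, and the subtree of a label of class k has at least K^k labels.

We prove the following claim by induction on the finite rank r of T.

> The call Explore(T,X) terminates. Each returned tree F can be assigned at least |F|/2^(r+1) of its cells, so that the assigned sets are pairwise disjoint and avoid the input set X.

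Assign to a singleton placed at line 7 its own cell. A tree F placed at line 12 comes from a call of rank at most r − 1, so it already has at least |F|/2^r assigned cells. All these sets are disjoint and avoid the input set, because Place updates X. They are non-empty, so at most U trees are placed and the call terminates.

The trees in Out keep their sets. If T′ is returned, assign to it the sets of the trees attached during this call. These trees contain |T′| − |T| ≥ |T′|/2 labels, which proves the claim. The same disjointness argument shows that the initial call terminates.

Layers in trees are less than L, so levels are less than κ. If line 10 raises a class to k, the claim gives K^k ≤ |T′| ≤ 2^(κ+k) U. Hence (K/2)^k ≤ 2^κ U ≤ (K/2)^κ, and k ≤ κ. All finite ranks are therefore less than 2κ. The trees placed by one call thus have total size at most 2^(2κ) U = L²U. ∎

**Lemma 9.** The algorithm runs in polynomial time.

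*Proof.* For a call on T, let out(T) be the total size of the returned trees. We show by induction that a call of finite rank r generates at most (3K)^r (|T| + out(T)) calls, itself included.

This is clear if it makes no recursive call, as is the case when r = 0. Otherwise, let F₁, F₂, … be the trees it explores. They are disjoint subtrees of T′, and |T′| < K|T| when the last one is explored. So Σ|F_i| < K|T|.

Every tree returned by these calls goes into T′ or Out. If the call ends at line 10, then Σ out(F_i) ≤ out(T). If it ends at line 13, nothing was attached after the last recursive call, so Σ out(F_i) ≤ K|T| + out(T). The number of calls is therefore at most

1 + (3K)^(r−1) · 2K(|T| + out(T)) ≤ (3K)^r (|T| + out(T)).

By Lemma 8, the inputs and outputs of the calls made by the initial call have total size at most 2L²U. Since 3K ≤ 24U^(1/κ), we have (3K)^(2κ) ≤ L¹⁰U². Hence there are at most 1 + 2L¹²U³ calls. Each does polynomial work, again by Lemma 8. ∎

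**Lemma 10.** At all times, every label satisfies χ(z) ≥ π(z).

*Proof.* This is trivial for the root label. For other labels, let ψ(z) = 2·lev(z) + cl(z). We show that each such label in a tree passed to, or returned by, a call satisfies

χ(z) ≥ (2 − ψ(z)/h) π(z). (4)

New labels satisfy (4). After line 1, the top label z satisfies (4) with ψ(z) + 1 in place of ψ(z). Line 10 restores (4).

It remains to consider Place merging z with the top u of F into a label u′. Charges add and so do prices. It therefore suffices to show that ψ(u′) ≥ max{ψ(u), ψ(z) + 1}.

We have cl(u′) = cl(u) and lev(u′) ≥ max{lev(u), lev(z)}, so ψ(u′) ≥ ψ(u). Recall that rk(u) ≥ rk(z).

- If lev(u) ≥ lev(z), then lev(u′) ≥ lev(z) + 1. Hence ψ(u′) = lev(u′) + rk(u′) ≥ lev(z) + 1 + rk(z) = ψ(z) + 1.
- If lev(u) < lev(z), then cl(u) > cl(z), and again ψ(u′) ≥ ψ(z) + 1.

Finally, Lemma 8 gives ψ(z) + 1 ≤ 3κ = h, and the lemma follows. ∎

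Now suppose that Q and o satisfy (2) and (3). We split Q into exactly L consecutive pieces Q₁, …, Q_L, each a single arc or a light path.

If L ≥ N, we use single arcs. Otherwise L ≥ 8d³, and we repeatedly cut off the shortest prefix P with ‖c(P)‖₁ > θ/2. Each such prefix is a light path followed by an arc, and the final remainder is light. Since ‖c(Q)‖₁ ≤ 2d³θ, there are fewer than 4d³ prefixes. In both cases we pad with empty pieces.

Let v₀ = s, and let v_λ be the end of Q_λ. Define

D_λ(y) = Σ_{i>λ} ( ⟨w(y), c(Q_i)⟩ − b(Q_i) + γ ).

By Lemma 2, whenever y ≤ y′,

D_λ(y) ≤ D_λ(y′) ≤ D_λ(y) + (Φ(y′) − Φ(y))/h. (5)

Moreover, for every y and every λ < L, some P ∈ Steps(v_λ, y) ends at v_{λ+1} and satisfies

D_λ(y) + b(P) − 2Δ_y(c(P)) ≥ D_{λ+1}(y) + γ. (6)

Indeed, if Q_{λ+1} is a single arc, take P = Q_{λ+1}. Lemmas 1(b) and 2 give 2Δ_y(c(P)) ≤ ⟨w(y), c(P)⟩. Otherwise, take the light step P ending at v_{λ+1}, and put g = 2q(y + θ**1**)^(q−1) ≤ w(y). Then

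b(P) − 2Δ_y(c(P)) ≥ b(P) − ⟨g, c(P)⟩ ≥ b(Q_{λ+1}) − ⟨g, c(Q_{λ+1})⟩,

which gives (6).

A label of layer λ is *good for y* if its node is v_λ and its budget is at least D_λ(y). Likewise, a cell (v, λ, τ) is good for y if v = v_λ and τ ≥ D_λ(y). A label whose cell is good for y is itself good for y.

**Lemma 11.** Assume that no path is ever recorded. Consider a call Explore(T,X), and let y be the load of the base of T (for the initial call, y = x). If a label u of T is good for y, then one of the following holds:

- (i) the input set X contains a cell that is good for y and has layer greater than λ(u);
- (ii) a returned tree contains a label that is good for y and has layer at least λ(u).

*Proof.* We use induction on the recursion. If the call ends at line 10, the copy of u in T′ gives (ii). So suppose that it ends at line 13.

Consider the labels of the final T′ and of the trees in Out. Call such a label *alive* if it is good for y(z). Line 1 raises all budgets in T′ by (Φ(y(z)) − Φ(y))/h, so the copy of u is alive by (5). Also by (5), whatever is good for y(z) is good for y.

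Let λ ≥ λ(u) be the largest layer of an alive label. If a tree in Out has an alive label of layer λ, then (ii) holds. Otherwise, we claim that the final set X contains a cell of layer greater than λ that is good for y(z).

First suppose that z is alive and has layer λ. By (6), line 4 creates a label at v_{λ+1} with budget at least D_{λ+1}(y(z)) + γ. We have λ + 1 < L, since otherwise line 5 would record a path. The rounded budget is at least D_{λ+1}(y(z)) ≥ −Nφ. It is at most Nφ, because each reward is at most φ and charges are non-negative by Lemma 10. So line 6 produces a cell that is good for y(z), and this cell belongs to X after line 7.

Otherwise, all alive labels of layer λ lie in subtrees of children of z. All these subtrees were explored. Let F be the last one explored that contains such a label, and apply the induction hypothesis to its call. Outcome (ii) would give an alive label of layer λ in a tree that went into Out or was explored after F. Both are impossible, so outcome (i) holds. This proves the claim.

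The cell given by the claim does not belong to a tree placed in this call, since its label would then be alive and have layer greater than λ. It was therefore in the input set X, and (i) holds. ∎

*Proof of Lemma 7.* Lemma 9 bounds the running time. Along a recorded path W, the prices sum to Δ_x(c(W)). Lemma 10 and the test at line 5 give −Lγ + b(W) − Δ_x(c(W)) ≥ 0, that is, gain(W) ≥ φ/(4N).

Suppose that (2) and (3) hold and that nothing is recorded. By (3), D₀(x) ≤ −2Lγ + Lγ, so the root label is good for x. But the initial call has X = ∅ and returns no tree. This contradicts Lemma 11. ∎

We can now prove the general theorem.

**Theorem 12.** A class of instances with the β-exchange property with size N has a deterministic polynomial-time approximation algorithm with ratio O(βq (log min{N,d})^(1−1/q)).

*Proof.* Start from S₀. While the current load x is non-zero, apply Lemma 7 to the network of (E2) and update the configuration by (E3). Stop if the search fails. Output a feasible solution contained in the last configuration.

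Let S\* minimize the q-norm, and let OPT_q be its value. Throughout the process,

OPT_q ≤ ‖x‖_q ≤ ‖ℓ(S₀)‖₁ ≤ 2d·OPT_q.

Each update multiplies Φ(x) by at most 1 − 1/(4N²). Hence there are at most 4N²q ln(2d) updates.

Suppose that the final x is non-zero, and put o = ℓ(S\*) + θ**1**. Since dθ ≤ OPT_q, we have ‖o‖_q ≤ 2·OPT_q. Also,

‖ℓ(S\*)‖₁ ≤ d^(1−1/q)‖x‖_q ≤ d‖x‖_∞.

Thus every path P_i from (E2) satisfies (2). As the search failed, each of them violates (3). Summing over the paths,

φ ≤ Σ_i b(P_i) ≤ β⟨w(x), o⟩ + φ/2.

By (1) and Hölder's inequality,

‖x‖_q^q ≤ 6βq ( ‖x‖_q^(q−1) ‖o‖_q + (3qh)^(q−1) ‖o‖_q^q ).

If the first term in parentheses is the larger, then ‖x‖_q ≤ 12βq‖o‖_q. Otherwise, ‖x‖_q^q ≤ 12βq(3qh)^(q−1)‖o‖_q^q. In both cases,

‖x‖_q ≤ 24βq·h^(1−1/q)·OPT_q, where h = O(log min{N,d}).

If p = q, we are done. If p > q, then q ≥ ln d, so ‖y‖_p ≤ ‖y‖_q ≤ e‖y‖_p for every y. We lose only a further factor e. ∎

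**Precision.** For integer q, all numbers are rationals of polynomial length. For other rational q, powers must be approximated, and we make three changes.

- Light steps need only be optimal up to γ/2. Then (6) holds with γ/2 in place of γ.
- Cells use multiples of γ/4, which at most quadruples U. Line 6 may choose any such multiple in (B(u) − γ/2, B(u)].
- Line 5 must record when B(u) ≥ γ/2, and may record only when B(u) ≥ 0.

The proofs go through as before, and each of these decisions needs only polynomially many bits.

## 4 MMRS on Two Matroids

Let the feasible solutions be the common bases of two matroids M₁ and M₂ of rank n on R.

**Lemma 13.** These instances have the 1-exchange property with size N = n²(n+1) + 2.

*Proof.* The configurations are the common bases. Proposition 4 with weights ‖c_e‖₁ gives (E1).

Fix a common basis S of load x. A triple (e, f, e′) ∈ S × R × S is an *exchange* if S − e + f is a basis of M₁ and S − e′ + f is a basis of M₂.

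The network has nodes s, t and (e₀, e, i), for e₀, e ∈ S and 0 ≤ i ≤ n. Each exchange (e, f, e′) gives arcs (e₀, e, i−1) → (e₀, e′, i) that add c_f and remove c_e. Arcs with zero vectors join s to each (e₀, e₀, 0), and each (e₀, e₀, i) with i ≥ 1 to t. The (s,t)-paths are thus the closed sequences of exchanges

(e₁, f₁, e₂), (e₂, f₂, e₃), …, (e_k, f_k, e₁), with 1 ≤ k ≤ n.

Given S\*, let μ₁ and μ₂ be the bijections of Proposition 3 for M₁ and M₂. The exchanges (μ₁(f), f, μ₂(f)), for f ∈ S\*, define a permutation of S. Its cycles give at most n paths, which together add ℓ(S\*) and remove x. This proves (E2).

For (E3), let W be a closed sequence as above. Let δ_i be the increase in Φ when c_{f_i} is added to x + c_{f₁} + … + c_{f_{i−1}}. Define weights on R′ = S ∪ {f₁, …, f_k} as follows:

- ω(e) = ⟨x^(q−1), c_e⟩ for e ∈ S;
- ω(f) = δ_i for f ∉ S, where i is the first index with f_i = f.

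Lemma 1(a,b) gives ω(f_i) ≤ δ_i for every i. Hence Σ_i (ω(e_i) − ω(f_i)) ≥ gain(W).

Put e_{k+1} = e₁. The average of the incidence vectors of the sets S − e_i + f_i equals that of the sets S − e_{i+1} + f_i. This point lies in both base polytopes, is supported on R′, and has weight at most ω(S) − gain(W)/k. By Proposition 4, we can find a common basis S′ ⊆ R′ with ω(S′) ≤ ω(S) − gain(W)/n.

Add the elements of S′ ∖ S to x in order of first occurrence. Lemma 1(a) shows that Δ_x(ℓ(S′ ∖ S)) ≤ ω(S′ ∖ S). By Lemma 1(c),

Φ(ℓ(S′)) ≤ Φ(x) − ω(S ∖ S′) + ω(S′ ∖ S) ≤ Φ(x) − gain(W)/n.

Since N ≥ 2n, an error of gain(W)/(2n) from rounding the weights is harmless. ∎

Theorem 12 now gives the following.

**Theorem 14.** MMRS on the common bases of two matroids of rank n, given by independence oracles, has a deterministic polynomial-time O(α(n,d,p))-approximation.

## 5 Shortest Multidimensional Path

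In SMP, the feasible solutions are the paths between two given nodes u₀ and u₁ of an n-node graph G. An undirected edge is treated as two opposite arcs.

The *layered copy* of G has nodes (v,i) for 0 ≤ i < n. Each edge e = (u,v) gives arcs (u,i−1) → (v,i) that add c_e. There are also arcs (v,i−1) → (v,i) that add nothing. None of these arcs removes anything.

**Lemma 15.** SMP has the 1-exchange property with size n² + 1.

*Proof.* The configurations are the (u₀,u₁)-walks with fewer than n edges. Every such walk contains a path, and a shortest path for the lengths ‖c_e‖₁ gives (E1).

For (E2), take the layered copy with t = (u₁, n−1). Add an arc s → (u₀, 0) that removes x and adds nothing. The single path representing S\* meets the requirements.

For (E3), replace the current walk by the one represented by W, and apply Lemma 1(c) with y = r = x. ∎

Together with Theorem 12, this yields our bound for paths.

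**Theorem 16.** SMP has a deterministic polynomial-time O(α(n,d,p))-approximation.

## 6 Minimum Multidimensional Steiner Tree

In MMST, the graph G is undirected, and the feasible solutions are the trees that contain a given set A of required nodes. We may assume that |A| ≥ 2.

**Lemma 17.** MMST has the 2-exchange property with size n³ + 2.

*Proof.* A configuration consists of a spanning tree J of the complete graph on A and, for each e ∈ J, a walk W_e in G that joins the ends of e and has fewer than n edges. Its load is x = Σ_e ℓ(W_e). The union of the walks contains a Steiner tree.

Given a Steiner tree S\*, list A in depth-first order and join consecutive required nodes by their paths in S\*. This gives a configuration with tree J\*. Each of its paths has load at most ℓ(S\*), and their total load is at most 2ℓ(S\*). In particular, a minimum spanning tree on A for the shortest-path distances under the lengths ‖c_e‖₁ gives (E1).

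The network contains one layered copy of G for each e ∈ J. Let A₁ and A₂ be the node sets of the two components of J − e. In the copy for e, join s to (v,0) for each v ∈ A₁ by an arc that removes ℓ(W_e) and adds nothing. Join (v,n−1) to t for each v ∈ A₂ by an arc with zero vectors.

By Proposition 3, there is a bijection μ: J\* → J such that each f ∈ J\* joins the two components of J − μ(f). The path of f is therefore represented in the copy for μ(f). These paths together remove x and add at most 2ℓ(S\*), which proves (E2).

An (s,t)-path through the copy for e represents a walk from A₁ to A₂. Replace e by the pair of ends of this walk, and W_e by the walk itself. The result is a configuration, and Lemma 1(c) gives (E3). ∎

Applying Theorem 12 with β = 2 gives the following.

**Theorem 18.** MMST in undirected graphs has a deterministic polynomial-time O(α(n,d,p))-approximation.

## 7 Minimum Multidimensional Arborescence

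In MMA, the feasible solutions are the spanning arborescences of a directed graph with a given root. They are the common bases of two matroids of rank n − 1. The first is the graphic matroid of the underlying undirected multigraph. The second is the partition matroid that allows no edge entering the root and one edge entering each other node. Theorem 14 therefore applies.

**Theorem 19.** MMA has a deterministic polynomial-time O(α(n,d,p))-approximation.

## 8 An Inapproximability Result

Our last result shows that the exponent in α is the right one for every fixed finite p > 1. Let |I| denote the size of an instance, so that |I| ≥ max{n,d}.

**Theorem 20.** Assume that NP ⊄ ⋂_{δ>0} DTIME(2^(m^δ)). There is a constant c₀ > 0 with the following property. For every fixed 1 < p < ∞, none of the four problems has a deterministic polynomial-time algorithm with ratio

( c₀ log|I| / (log log|I|)² )^(1−1/p)

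on all sufficiently large instances.

*Proof.* A Label Cover instance consists of a bipartite graph with edge set E, an alphabet Σ, a set C of colors, and a map Σ → C for each end of each edge. An assignment of letters to the vertices *satisfies* an edge if its two ends receive the same color.

We use the PCP theorem and parallel repetition [1, 11] in the following form. For every k ≥ 2, a 3SAT formula of size m can be turned, in time m^O(log k), into a Label Cover instance. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, every assignment satisfies at most a 1/k fraction of them.

*The construction* follows [5]. Identify the colors with distinct non-zero vectors of 𝔽₂^r, where 2^r = O(|C|). The graph G₁ is a series of bundles of parallel edges, with one bundle for each vertex and one edge in it for each letter. Its end-to-end paths correspond to assignments.

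The cost coordinates are Ω = E × 𝔽₂^r. Consider a coordinate (e,ξ).

- A letter of the left end of e costs 1 if its color c satisfies ⟨ξ,c⟩ = 0.
- A letter of the right end of e costs 1 if its color c satisfies ⟨ξ,c⟩ = 1.
- All other costs are 0.

Let G₀ be one edge of cost 1. Obtain G_{j+1} by replacing each edge g of G_j with a copy of G₁. The copy of an edge g′ gets the cost c_g ⊗ c_{g′}. Thus G_k has 0/1 costs in d = |Ω|^k coordinates. If the formula is satisfiable, using a satisfying assignment in every copy gives a path of load **1** and norm d^(1/p).

*The unsatisfiable case.* Fix an end-to-end path in G_k. It projects to a path in each G_j. Choose a uniformly random element of Ω^k, and let Z_j be the load of the j-th projection in the coordinate given by the first j entries.

Condition on these entries, and write z = Z_j. If z = 0, then Z_{j+1} = 0. Otherwise, z edges of the projection have cost 1, and each is refined by an assignment. Let (e,ξ) be the next entry. Let a_c and a′_c count the assignments that give color c to the left and the right end of e, respectively. Then

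Z_{j+1} = z + ½ Σ_c (a_c − a′_c)(−1)^⟨ξ,c⟩ ∈ [0, 2z].

The characters have mean zero and are orthonormal. So Z_{j+1} has conditional mean z, and its conditional variance is

¼ 𝔼_e Σ_c (a_c − a′_c)² ≥ ½ ( z − 𝔼_e Σ_c a_c a′_c ) ≥ ½ (z − z²/k).

For the last step, combine the left side of one assignment with the right side of another. Each of the z² combinations satisfies at most a 1/k fraction of the edges.

The function t ln t has second derivative at least 1/(2z) on (0, 2z]. Put η_j = 𝔼[Z_j ln Z_j], with 0 ln 0 = 0. Since 𝔼Z_j = 1, Taylor's formula gives

η_{j+1} ≥ η_j + (Pr[Z_j > 0] − 1/k)/8.

Jensen's inequality for the probability measure with density Z_j gives

Pr[Z_j > 0] ≥ exp(−η_j) and 𝔼[Z_j^p] ≥ exp((p−1)η_j).

Using exp(t) ≥ 1 + t, we obtain exp(η_{j+1}) ≥ (1 − 1/(8k)) exp(η_j) + 1/8. It follows that

exp(η_k) ≥ (k/8)(1 − 1/(8k))^k ≥ k/10.

Every path therefore has norm at least (k/10)^(1−1/p) · d^(1/p).

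*Parameters.* By the assumption, there is δ > 0 such that 3SAT cannot be solved in time 2^O(m^δ). Take k = ⌈m^(δ/2)⌉. Then log|I| = O(k log²k), and so log|I|/(log log|I|)² = O(k). For small enough c₀, the stated ratio would separate the two cases in time 2^O(k log²k) ≤ 2^O(m^δ). This proves the theorem for SMP.

The simple end-to-end paths of G_k are the same whether or not its edges are directed forwards. Making its two ends the required nodes proves the theorem for MMST.

For MMA, direct the edges forwards and take the first end as the root. Add zero-cost edges from the last end to all other non-root nodes. Every arborescence contains an end-to-end path of G_k, and every such path extends to an arborescence at no cost. Finally, MMA is a special case of MMRS on two matroids. ∎

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.
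2. B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load balancing in the L_p norm. FOCS 1995.
3. B. Awerbuch, D. Peleg. Sparse partitions. FOCS 1990.
4. V. Bilò, I. Caragiannis, A. Fanelli, M. Flammini, G. Monaco. Simple greedy algorithms for fundamental multidimensional graph problems. ICALP 2017, article 125.
5. C. Carlson, Y. Makarychev, R. Mosenzon. Hardness of approximation for shortest path with vector costs. SODA 2026; arXiv:2510.21058.
6. C. Carlson, Y. Makarychev, R. Mosenzon. Non-integral ℓ_p-shortest path. arXiv:2612.32283, 2026.
7. C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
8. A. Kasperski, P. Zieliński. Approximating some network problems with scenarios. Preprint, 2018.
9. S. Li, C. Xu, R. Zhang. Polylogarithmic approximations for robust s-t path. ICALP 2024.
10. Y. Makarychev, M. Ovsiankin, E. Tani. Approximation algorithms for ℓ_p-shortest path and ℓ_p-group Steiner tree. arXiv:2404.17669, 2024.
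11. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.
12. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
13. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
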